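# Coherent VSQL: Two Logarithmic Thresholds for Classifying Quantum States with a Weight-Shared Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational shadow quantum learning (VSQL) classifies an $n$-qubit state by sliding one $k$-qubit circuit along it. Each window is measured on a fresh copy, so VSQL cannot distinguish all pairs of states unless $k=n$. We determine how large $k$ must be when the same circuit slides coherently over a single copy. The circuit is an arbitrary $k$-qubit unitary, there are no ancillas, and only the last window is measured.

For large $n$ there are two thresholds. First, $k=\frac12\log_2 n+O(1)$ is necessary and sufficient for every pair of distinct states to be distinguished by the exact expectation values of some circuit. The worst-case signal is exponentially small, and a larger additive constant brings its exponent arbitrarily close to the optimum for logarithmic windows. Second, $k=\log_2 n+O(1)$ reproduces the signal of every Pauli measurement up to a polynomial factor. For $k\le\log_2 n-\log_2\log_2 n-7$, most Pauli strings instead define two orthogonal states on which every circuit has signal $2^{-\Omega(n/\log^2 n)}$, although the circuit may have almost $n^2$ parameters. These results concern classification ability, and we give no guarantee for gradient-based training.

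## 1 Introduction

A variational classifier is easier to run and to train when its circuit is small, but it must still see the features that separate the classes. Li, Song and Wang [1] addressed this tension with VSQL. Motivated by classical shadows [2] and by barren plateaus [3], they apply one trainable $k$-qubit circuit to every window of adjacent qubits. One expectation value per window is passed to a classical layer.

They also identified the cost of this design. Two states are distinguishable exactly when their marginals differ on some window. The states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$ therefore force the *operating scope* $k$ to equal $n$, and the advantages of a small circuit are lost.

This obstruction combines three design choices: the window is small, its weights are shared, and the state is prepared afresh for each window. We keep the first two and drop the third. The circuit then carries $k-1$ qubits from one window to the next, but it has no initialized register and is not told its position. How large must it be to classify arbitrary quantum data?

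**Contributions.** We find two different answers, depending on how large a signal is required. Logarithms are to base 2, and $n$ is large.

| Operating scope | Classification ability | Result |
|---|---|---|
| $k\le\frac12\log n-1$ | Some two orthogonal states have identical features for every circuit | Theorem 2 |
| $k\ge\frac12\log n+7$ | Every two distinct states are distinguished by some circuit | Theorem 1 |
| $k\le\log n-\log\log n-7$ | For most Pauli strings $P$, the states $(I\pm P)/2^n$ give signal at most $2^{-n/(2\log^2n)}$ | Theorem 5 |
| $k=\lceil\log n\rceil+3$ | Every Pauli measurement is matched up to a factor $O(n^6)$ | Corollary 4.1 |

The main results are Theorems 1 and 5. Theorem 1 shows that $O(n)$ circuit parameters remove every blind spot, which matches a parameter count. Theorem 5 shows that parameter counting does not predict when the signal becomes usable.

The closest earlier results use a memory whose dimension is linear in $n$, or gates that depend on position. Blume-Kohout, Croke and Zwolak [4] discriminate matrix product states optimally with a small initialized memory and position-dependent gates. Zonnios and Binder [5] compile a general probing strategy into one repeated instrument with an internal counter. Theorem 4 adapts this standard counter idea to a circuit without ancillas.

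Navascués and Vértesi [6], who also credit Werner, relate the linear span of homogeneous matrix product states to polynomial identities of matrices; see also [7]. By the Amitsur–Levitzki theorem [8], bond dimension $D>n/2$ spans the whole space. This corresponds to about $\log n$ qubits. No single homogeneous matrix product can reach $\frac12\log n$: substituting $2D$ distinct words into the standard identity gives a linear relation at length $O(D\log D)$. We show that *products of two* homogeneous matrix product operators span everything at $D=O(\sqrt n)$.

Our proofs use Weingarten calculus [9], a first-moment argument in the spirit of Hammersley's bound on increasing subsequences [10], and the matrix Khintchine inequality [11]. The reweighting in the proof of Theorem 5 is an operator version of the degree reweighting of Hsieh, Kothari and Mohanty [12].

## 2 Method

### 2.1 Preliminaries and notations

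Throughout, $n\ge100$ and $2\le k\le n$. There are $m=n-k+1$ windows, and window $j$ consists of qubits $j,\dots,j+k-1$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. A contraction is an operator of norm at most one. A Pauli string is a tensor product of $I,X,Y,Z$. For two input states $\rho,\sigma$ we put $\Delta=\rho-\sigma$, and we call the states orthogonal if their supports are orthogonal.

### 2.2 Sketch of the method

Let $U$ be any $k$-qubit unitary, and let $U_j$ denote $U$ acting on window $j$. For $1\le i\le j\le m$, slide $U$ from window $i$ to window $j$ on one copy of the input. Then measure $O=X^{\otimes k}$ on window $j$. This gives the *coherent shadow feature*

$$
o_{i,j}(\rho;U)=\operatorname{Tr}\big[\rho\,U_i^\dagger\cdots U_j^\dagger\,O_j\,U_j\cdots U_i\big].
$$

The features $o_{i,i}$ are those of VSQL. As in [1], features from $n_s$ circuits are fed to an affine layer with a threshold.

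Our positive results use only the $m$ features $o_{i,m}$. We define the *signal* as

$$
\gamma_k(\Delta)=\max_U\max_{1\le i\le m}|o_{i,m}(\rho;U)-o_{i,m}(\sigma;U)|.
$$

The negative results in Theorems 2 and 5 cover all the features $o_{i,j}$. They also allow $O$ to be any Hermitian contraction on window $j$, which we call a *read-out*.

## 3 Theoretical Performance Analysis

### 3.1 Number of parameters

A $k$-qubit unitary has $4^k$ real parameters and can be compiled into $O(4^k)$ nearest-neighbour gates [13]. With the features $o_{i,m}$, the binary classifier has $n_s(4^k+m)+1$ parameters. At $k=\frac12\log n+O(1)$ this is $O(n_sn)$, the same order as the classical layer of VSQL. Each run uses $O(n^2)$ gates.

### 3.2 Theoretical classification ability

**Theorem 1.** *Let $k\ge\frac12\log n+7$ and put $\eta=90\sqrt n/2^k<1$. For all $n$-qubit states $\rho,\sigma$,*

$$
\gamma_k(\Delta)\ \ge\ \frac{(1-\eta)^{2n}}{2\cdot4^k\,n^{5/2}}\;2^{-n/2}\,\|\Delta\|_2 .
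$$

*In particular, every two distinct states are distinguished by some circuit.*

**Corollary 1.1.** *Let $k\ge\frac12\log n+7$.*

1. *Any fixed pair of distinct states is distinguished by Haar-almost every $U$.*
2. *For every observable $H$, the function $\rho\mapsto\operatorname{Tr}(H\rho)$ is an affine combination of finitely many features $o_{i,m}(\rho;U)$.*
3. *If some observable and threshold classify $N$ training states correctly, then so does coherent VSQL with $n_s\le N$ and exact features.*

The scope in Theorem 1 is optimal up to an additive constant.

**Theorem 2.** *If $k\le\frac12\log n-1$, there are two orthogonal states whose features $o_{i,j}$ agree for all $i,j$, all circuits and all read-outs.*

Fix $\varepsilon>0$ and take $k=\lceil\frac12\log n\rceil+C_\varepsilon$ for a sufficiently large integer $C_\varepsilon$. For large $n$, Theorem 1 gives $\gamma_k(\Delta)\ge2^{-(1/2+\varepsilon)n}\|\Delta\|_2$. No logarithmic scope can improve the exponent $1/2$.

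**Proposition 3.** *There is an absolute constant $C$ such that, for every $k$, some two orthogonal pure states satisfy $\gamma_k(\Delta)\le C\,2^k\sqrt n\,2^{-n/2}$.*

The idea of Theorem 1 is as follows. An off-diagonal block of the observable evolves under two independent matrix product operators, one on each side. They share a summed physical index, which behaves like a uniformly random bit string. A random string admits few rearrangements that reproduce it. This forces the Young diagrams describing each operator to have only $O(\sqrt n)$ rows, so bond dimension $O(\sqrt n)$ is enough to see them.

### 3.3 Escape from exponentially small signals

Proposition 3 rules out a polynomial signal for all data. The natural benchmark is therefore a small circuit *without* weight sharing.

A *sequential measurement with memory $B$* starts with a $B$-dimensional register in a pure state. It applies an arbitrary unitary to the register and each of the $n$ qubits in turn, and these unitaries may all differ. It then measures a Hermitian contraction on the register. Write its expectation value as $\operatorname{Tr}(H\rho)$.

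**Theorem 4.** *Let $H$ be a sequential measurement with memory $B\ge2$, and let $k\ge\log(nB)+2$. Then*

$$
\gamma_k(\Delta)\ge\frac{|\operatorname{Tr}(H\Delta)|}{8^k\,n^3B}.
$$

**Corollary 4.1.**

1. *If $k=\lceil\log n\rceil+3$, then $\gamma_k(\Delta)\ge|\operatorname{Tr}(P\Delta)|/(2^{13}n^6)$ for every Pauli string $P$.*
2. *If $\rho,\sigma$ are pure open-boundary matrix product states of bond dimension at most $b$, and $k=\lceil\log(nb)\rceil+3\le n$, then $\gamma_k(\Delta)\ge\|\Delta\|_1/(2^{13}n^6b^4)$.*

A Pauli string is described by only $2n$ bits, so a parameter count suggests that the first statement might already hold near $k=\frac12\log n$. It does not.

**Theorem 5.** *Let $n$ be sufficiently large and $k\le\log n-\log\log n-7$. Choose $P$ uniformly among the Pauli strings whose first and last letters are not $I$, and put $\rho_\pm=(I\pm P)/2^n$. With probability at least $1-n^{-2}$,*

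$$
|o_{i,j}(\rho_+;U)-o_{i,j}(\rho_-;U)|\le2^{-n/(2\log^2n)}
$$

*simultaneously for all $i,j$, all circuits and all read-outs.*

The states $\rho_\pm$ are separable and are distinguished perfectly by single-qubit measurements. Yet Theorem 5 bounds the total variation distance between the outcomes of any one run. Even an adaptive sequence of runs, each on a fresh copy, therefore needs $2^{\Omega(n/\log^2n)}$ copies to distinguish them with constant advantage.

## 4 Discussions

Coherent sliding lowers the scope needed to distinguish all states from $n$ to $\frac12\log n+O(1)$. Matching every Pauli measurement within a polynomial factor takes about twice that scope. Between the two thresholds, the classifier can represent every linear decision rule but cannot evaluate even some very simple ones efficiently.

The first threshold is determined up to an additive constant, and the second up to $\log\log n+O(1)$. We have not closed the latter gap. The lower bounds concern ancilla-free circuits with only the final window of each run measured. Recording all outgoing qubits is a different model. Our circuits are also noiseless and deeper than those of VSQL, and the gradient-variance result of [1] does not automatically extend to them. Finding a good shared circuit efficiently remains open.

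---

# Supplementary Material: Proof Details

## S1 Embedding two matrix product operators in one circuit

Put $\chi=2^{k-1}$ and $\gamma=\gamma_k(\Delta)$. Fix a starting window $t$, and let $\ell=m-t+1$ be the number of steps. Regard

$$
\Delta^{(t)}=\operatorname{Tr}_{1,\dots,t-1}\Delta
$$

as an operator on $\mathsf M\otimes(\mathbb C^2)^{\otimes\ell}$. The *memory* $\mathsf M$ consists of the first $k-1$ remaining qubits.

Write $U=\mathrm{Sw}\,V$, where $\mathrm{Sw}:\mathsf M\otimes\mathbb C^2\to\mathbb C^2\otimes\mathsf M$ exchanges the factors. Let $V_s$ denote $V$ acting on $\mathsf M$ and the $s$-th of the $\ell$ qubits. Moving the exchanges to the end gives

$$
o_{t,m}(\Delta;U)=\operatorname{Tr}\big[\Delta^{(t)}W^\dagger(O_{\mathsf M}\otimes X_\ell)W\big],\qquad W=V_\ell\cdots V_1,\quad O_{\mathsf M}=X^{\otimes(k-1)}. \tag{S1}
$$

Grouping Pauli strings by their first non-identity letter gives an orthogonal decomposition

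$$
\Delta=\sum_{t=1}^m(I/2)^{\otimes(t-1)}\otimes\Delta_t. \tag{S2}
$$

Here $\Delta_m=\Delta^{(m)}$, and for $t<m$,

$$
\Delta_t=\frac1\chi\sum_Q Q\otimes F_{t,Q},\qquad F_{t,Q}=\operatorname{Tr}_{\mathsf M}\big[(Q\otimes I)\Delta^{(t)}\big]. \tag{S3}
$$

The sum runs over Pauli strings on $\mathsf M$ whose first letter is not $I$.

Every non-identity Pauli string on the last window is unitarily conjugate to $X^{\otimes k}$. Its expectation in the traceless operator $\Delta_m$ therefore has modulus at most $\gamma$. Hence

$$
\|\Delta_m\|_2\le2^{k/2}\gamma,\qquad\|\Delta_m\|_1\le2^k\gamma. \tag{S4}
$$

Let $K$ be an operator on $\mathbb C^D\otimes\mathbb C^2$ with $D\times D$ blocks $K_{ac}$, and let $u,v\in\mathbb C^D$. Define the $\ell$-qubit operator $\mathcal A(K,u,v)$ by

$$
\mathcal A(K,u,v)_{\mathbf a\mathbf c}=u^{T}K_{a_1c_1}\cdots K_{a_\ell c_\ell}\,v,\qquad\mathbf a,\mathbf c\in\{0,1\}^\ell.
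$$

We abbreviate $\mathcal A=\mathcal A(K,u,v)$ and $\mathcal A'=\mathcal A(K',u',v')$.

**Lemma S1.** *Let $k\ge4$ and $D=2^{k-2}-2$. For all $t,Q$ in (S3), all contractions $K,K'$ and all unit vectors $u,v,u',v'$,*

$$
\big|\operatorname{Tr}[F_{t,Q}\,\mathcal A\,X_\ell\,\mathcal A'^{T}]\big|\le e^2\ell^2\chi\,\gamma.
$$

*Proof.* The operator $Q$ has equally many eigenvalues $+1$ and $-1$. It is therefore a sum of $\chi$ operators $|s_0\rangle\langle s_1|$, each with $s_0,s_1$ orthonormal. It suffices to prove the bound $e^2\ell^2\gamma$ for one such operator in place of $Q$.

Both eigenspaces of $O_{\mathsf M}$ have dimension at least four. Choose unit eigenvectors $f_\pm$, with eigenvalues $\pm1$, orthogonal to $s_0$ and $s_1$. Put

$$
z_0=(f_++f_-)/\sqrt2,\qquad z_1=(f_+-f_-)/\sqrt2.
$$

Then $s_0,s_1,z_0,z_1$ are orthonormal and $\langle z_0|O_{\mathsf M}|z_1\rangle=1$. Split the memory orthogonally as

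$$
\mathsf M=\mathsf M_0\oplus\mathsf M_1,\qquad\mathsf M_j=\mathbb Cs_j\oplus\mathbb C^D\oplus\mathbb Cz_j.
$$

Take $V=e^{-i\varphi}V^{(0)}\oplus V^{(1)}$ with both blocks unitary. The coefficient of $e^{i\ell\varphi}$ in (S1) is

$$
f=\operatorname{Tr}\big[\Delta^{(t)}\,W^{(0)\dagger}(O_{\mathsf M}\otimes X_\ell)W^{(1)}\big],
$$

where $W^{(j)}=V^{(j)}_\ell\cdots V^{(j)}_1$ is extended by zero outside $\mathsf M_j$. Being a Fourier coefficient, it satisfies $|f|\le\gamma$.

The function $f$ is a homogeneous polynomial of degree $\ell$ in the entries of $V^{(0)\dagger}$, and likewise in those of $V^{(1)}$. The bound $|f|\le\gamma$ extends to arbitrary contractions in these two arguments. Indeed, take their singular value decompositions and apply the maximum principle on the polydisc of diagonal entries.

For complex $\xi,\zeta$, define $\iota:\mathbb C^D\to\mathsf M_0$ and $\pi:\mathsf M_0\to\mathbb C^D$ by

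$$
\iota x=x+\xi(u^Tx)s_0,\qquad\pi|_{\mathbb C^D}=I,\qquad\pi s_0=0,\qquad\pi z_0=\zeta v.
$$

Then $\pi\iota=I$. Substituting $\iota K\pi$ for $V^{(0)\dagger}$ turns $W^{(0)\dagger}$ into $\iota K_1\cdots K_\ell\pi$, where $K_s$ acts on $\mathbb C^D$ and qubit $s$. Its coefficient of $\xi\zeta$ is $|s_0\rangle\langle z_0|\otimes\mathcal A$.

Make the same construction on $\mathsf M_1$ with primed data. Substitute $(\iota'K'\pi')^T$ for $V^{(1)}$, taking the transpose in the basis adapted to the splitting. The coefficient of $\xi'\zeta'$ in $W^{(1)}$ is then $|z_1\rangle\langle s_1|\otimes\mathcal A'^T$. Consequently, the coefficient of $\xi\zeta\xi'\zeta'$ in $f$ is

$$
\operatorname{Tr}\big[\Delta^{(t)}\big(|s_0\rangle\langle s_1|\otimes\mathcal AX_\ell\mathcal A'^T\big)\big].
$$

When all four variables have modulus $\ell^{-1/2}$, both substituted operators have norm at most $1+1/\ell$. Homogeneity gives $|f|\le(1+1/\ell)^{2\ell}\gamma\le e^2\gamma$. Cauchy's estimate now bounds the coefficient by $e^2\ell^2\gamma$. ∎

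## S2 Products of two matrix product operators

Put $p=\lceil\sqrt n\rceil$ and $R=20p$, and assume $1\le\ell\le n-1$.

**Lemma S2.** *Let $D>R$. For every $\ell$-qubit operator $F$ there are unitaries $K,K'$ and unit vectors $u,v,u',v'$ such that*

$$
\big|\operatorname{Tr}[F\,\mathcal AX_\ell\mathcal A'^T]\big|\ge\frac1{2D}\,2^{-\ell/2}\Big(1-\frac RD\Big)^{2\ell+1}\|F\|_2.
$$

We first prove a counting bound. Given $\mathbf c\in\{0,1\}^\ell$, cut it at $p$ of its $\ell+1$ gaps, counting the two ends as gaps. This leaves a head, a tail and $p-1$ nonempty middle pieces. Let $C(\mathbf c)$ count the pairs consisting of a set of cuts and an ordering of the middle pieces that reproduces $\mathbf c$.

**Lemma S3.** *For uniformly random $\mathbf c$, we have $\mathbb E\,C(\mathbf c)\le10^p\,p!$.*

*Proof.* Call a piece *displaced* if its new position differs from its old one. Suppose the displaced pieces have total length $h$. The rearrangement permutes their $h$ positions without fixed points, so it has at most $h/2$ cycles there. It reproduces $\mathbf c$ with probability at most $2^{-h/2}$.

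Suppose exactly $j$ pieces are displaced. The cuts are determined by three pieces of data:

- the indices of the displaced pieces, in $\binom{p-1}j$ ways;
- their lengths;
- the $p-j$ cuts that are not right ends of displaced pieces, in at most $\binom n{p-j}$ ways.

The rearrangement is then determined by the order of the displaced pieces, in at most $j!$ ways. Summing over the lengths and using $\sum_{s\ge1}2^{-s/2}<3$ gives

$$
\frac{\mathbb E\,C}{p!}\le\frac1{p!}\sum_{j=0}^{p-1}\binom{p-1}j j!\,3^j\binom n{p-j}\le3^p\sum_{i\ge0}\frac{(n/3)^i}{(i!)^2}\le3^pe^{2\sqrt{n/3}}.
$$

Finally, $\sqrt n\le p$ and $3e^{2/\sqrt3}<10$. ∎

We use two standard facts about the symmetric group $S_N$.

- The central element $\sum_\tau D^{\operatorname{cycles}(\tau)}\tau$ acts on the irreducible representation $\lambda$ as $\prod_{(i,j)\in\lambda}(D+j-i)$ [14].
- For a Haar unitary $K$ of size $2D$, $\mathbb E[K^{\otimes N}\otimes\overline K^{\otimes N}]$ is the sum over row pairings $\tau$ and column pairings $\tau'$, with weights $\mathrm{Wg}(\tau\tau'^{-1})$. The central element $\mathrm{Wg}$ acts on $\mu$ as $\prod_{(i,j)\in\mu}(2D+j-i)^{-1}$ if $\mu$ has at most $2D$ rows, and as zero otherwise. This holds for every $N$ [9, Proposition 2.3 and Corollary 2.4].

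*Proof of Lemma S2.* Take $K,K'$ Haar-random and $u,v,u',v'$ standard complex Gaussian, all independent. We bound a second moment from below.

**Step 1: the covariance of one operator.** Consider $\ell$ numbered boxes, each with a row slot, a column slot and a label $(a,c)\in\{0,1\}^2$. Add a column slot for $u$ and a row slot for $v$. A *diagram* consists of the labels and a bijection from column slots to row slots, drawn as wires. Let $\mathcal H$ be the Hilbert space with the diagrams as an orthonormal basis.

A diagram is a *chain* if the path from $u$ to $v$ visits every box. Its labels then spell a pair $(\mathbf a,\mathbf c)$. Each pair is spelled by exactly $\ell!$ chains, so

$$
J|\mathbf a,\mathbf c\rangle=(\ell!)^{-1/2}\sum_{\omega\text{ spells }(\mathbf a,\mathbf c)}|\omega\rangle
$$

defines an isometry into $\mathcal H$.

There are two unitary actions on $\mathcal H$. The action $\alpha$ of $S_{\ell+1}$ permutes the wire ends at the row slots and leaves all labels fixed. The action $\beta$ of $S_\ell$ permutes the wire ends at the row slots of the boxes together with the $a$-labels. Thus $\beta(\tau)$ is $\alpha(\tau)$ times a permutation of labels that commutes with $\alpha$. In particular, the isotypic projectors of the two actions commute.

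Let $\mathcal C$ send a diagram to the tensor that contracts the bond indices of $K^{\otimes\ell}\otimes u\otimes v$ along its wires and fixes the physical indices to its labels. Counting closed loops gives

$$
\mathcal C^\dagger\mathcal C=\Omega:=\sum_{\tau\in S_{\ell+1}}D^{\operatorname{cycles}(\tau)}\alpha(\tau).
$$

The map $\mathcal C$ intertwines $\beta$ with permutations of the full row indices of the copies of $K$. Moreover, for any coefficient vector $x$,

$$
\sum_{\mathbf a,\mathbf c}x_{\mathbf a\mathbf c}\mathcal A_{\mathbf a\mathbf c}=(\ell!)^{-1/2}(\mathcal CJx)\cdot(K^{\otimes\ell}\otimes u\otimes v).
$$

The tensor $\mathcal CJx$ is invariant under simultaneous permutations of these row and column indices. The double sum in the Weingarten formula therefore equals $\ell!$ times a single sum over row permutations. Hence

$$
\mathbb E\Big|\sum_{\mathbf a,\mathbf c}x_{\mathbf a\mathbf c}\mathcal A_{\mathbf a\mathbf c}\Big|^2=\langle Jx,\Omega\,\beta(\mathrm{Wg})Jx\rangle. \tag{S5}
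$$

The operators $\Omega$ and $\beta(\mathrm{Wg})$ commute and are positive semidefinite. Let $\Pi$ project onto the joint isotypic components in which the Young diagram of $\alpha$ has at most $R$ rows, and that of $\beta$ has at most $R$ rows and at most $R$ columns. The two eigenvalue formulas give

$$
\Omega\,\beta(\mathrm{Wg})\succeq g\,\Pi,\qquad g=\frac{(D-R)^{\ell+1}}{(2D+R)^\ell}\ge D\,2^{-\ell}\Big(1-\frac RD\Big)^{2\ell+1}. \tag{S6}
$$

**Step 2: random labels give small Young diagrams.** Let $\Pi_{\rm bad}$ project onto the violation of one of the three conditions defining $\Pi$. We claim that for every unit vector $y$ in the $\mathbf a$-register,

$$
\mathbb E_{\mathbf c}\,\|\Pi_{\rm bad}J(y\otimes|\mathbf c\rangle)\|^2\le2^{-p}. \tag{S7}
$$

Use the action, $\alpha$ or $\beta$, to which the condition refers. For a set $T$ of $p$ slots, let $E_T$ be the orthogonal projector that antisymmetrizes over $T$ if the condition concerns rows, and symmetrizes if it concerns columns. The sum $\Sigma=\sum_TE_T$ is central and positive semidefinite.

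An irreducible representation with more than $R$ rows contains a nonzero vector antisymmetric in some $R+1$ points. This vector is fixed by $\binom{R+1}p$ of the projectors $E_T$. The same argument applies to columns and symmetrizers. Therefore

$$
\Sigma\succeq\binom{R+1}p\Pi_{\rm bad}\succeq20^p\,\Pi_{\rm bad}.
$$

The unit vector $\phi=J(y\otimes|\mathbf c\rangle)$ is supported on the set $\mathcal G_{\mathbf c}$ of chains whose $c$-labels spell $\mathbf c$. Apply $2|\phi(\omega)\phi(\omega')|\le|\phi(\omega)|^2+|\phi(\omega')|^2$ and the symmetry $\tau\leftrightarrow\tau^{-1}$. This gives

$$
\langle\phi,\Sigma\phi\rangle\le\frac1{p!}\max_{\omega\in\mathcal G_{\mathbf c}}\#\{(T,\tau):\tau\in S_T,\ \tau\omega\in\mathcal G_{\mathbf c}\}.
$$

Such a pair cuts $p$ wires of a chain and reconnects them. To obtain another chain, it must reorder the middle pieces, and this order determines $\tau$. Neither action moves the $c$-labels off their boxes. The count is thus at most $C(\mathbf c)$, and Lemma S3 proves (S7).

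**Step 3: the two operators supply each other's randomness.** Let $\bar{\mathbf c}$ be $\mathbf c$ with its last bit flipped. Then

$$
\operatorname{Tr}[F\mathcal AX_\ell\mathcal A'^T]=\sum_{\mathbf a,\mathbf b,\mathbf c}F_{\mathbf b\mathbf a}\,\mathcal A_{\mathbf a\mathbf c}\,\mathcal A'_{\mathbf b\bar{\mathbf c}}.
$$

Assume $F\ne0$. The coefficient vector

$$
x=\sum_{\mathbf a,\mathbf b,\mathbf c}F_{\mathbf b\mathbf a}|\mathbf a,\mathbf c\rangle\otimes|\mathbf b,\bar{\mathbf c}\rangle
$$

has squared norm $2^\ell\|F\|_2^2$. After normalization, its reduced state on either factor is a density matrix tensored with $I/2^\ell$. Thus (S7) applies on both sides, whatever $F$ is. A union bound over six commuting projectors gives

$$
\|(\Pi J\otimes\Pi J)x\|^2\ge(1-6\cdot2^{-p})\|x\|^2\ge\tfrac14\|x\|^2.
$$

By independence, the covariance of the products $\mathcal A_{\mathbf a\mathbf c}\mathcal A'_{\mathbf b\mathbf c'}$ is the tensor square of the covariance in (S5). Hence (S6) yields

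$$
\mathbb E\big|\operatorname{Tr}[F\mathcal AX_\ell\mathcal A'^T]\big|^2\ge\tfrac14g^2\,2^\ell\|F\|_2^2.
$$

Let $s$ be the maximum modulus of this trace over unitaries and unit vectors. Each Gaussian vector has expected squared norm $D$, so the left side is at most $s^2D^4$. The lower bound on $g$ in (S6) completes the proof. ∎

## S3 Proofs of Theorem 1 and Corollary 1.1

*Proof of Theorem 1.* Take $D=2^{k-2}-2$. Since $n\ge100$ and $2^k\ge128\sqrt n$,

$$
R\le22\sqrt n,\qquad D\ge\tfrac{159}{160}\,2^{k-2}.
$$

It follows that $R/D\le\eta<1$.

By orthogonality in (S2), some $t$ satisfies $\|\Delta_t\|_2\ge\|\Delta\|_2/\sqrt n$. If $t=m$, then (S4) gives a stronger bound than required.

Otherwise, (S3) gives $\|\Delta_t\|_2^2=\chi^{-1}\sum_Q\|F_{t,Q}\|_2^2$, with fewer than $\chi^2$ terms. Some $Q$ therefore satisfies

$$
\|F_{t,Q}\|_2\ge\|\Delta\|_2/\sqrt{n\chi}.
$$

Combining Lemmas S1 and S2 gives

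$$
\gamma\ge\frac{2^{-\ell/2}(1-\eta)^{2n}}{2e^2D\,\chi^{3/2}\,n^{5/2}}\,\|\Delta\|_2.
$$

Finally, $2^\ell\le2^n/\chi$ and $2e^2D\chi\le2\cdot4^k$. ∎

*Proof of Corollary 1.1.* For the first statement, some feature difference is a nonzero real-analytic function on the connected group $\mathrm U(2^k)$. Its zero set has Haar measure zero.

Every nonzero traceless Hermitian operator is a multiple of a difference of states. By Theorem 1, none is orthogonal to all the observables defining the features $o_{i,m}$. These observables therefore span the traceless Hermitian operators, which proves the second statement.

For the third, the restrictions of the features to $N$ states span a space of dimension at most $N$. A basis of this space uses at most $N$ circuits. ∎

## S4 Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* Let $\mathcal S$ be the real span of the Pauli strings whose first and last letters are not $I$. Its dimension is $9\cdot4^{n-2}$. Every feature other than $o_{1,m}$ vanishes on $\mathcal S$, because its observable acts trivially on the first or the last qubit.

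Put $q=4^k\le n/4$. The remaining feature is real-valued and linear in the read-out. It is homogeneous of degree $m$ in the entries of $U$, and of degree $m$ in their conjugates. Such functions form a real space of dimension at most $q\binom{m+q-1}m^2$. The binomial theorem gives

$$
\binom{m+q-1}m\le\binom{n+q}q\le(5/4)^{n+q}4^q\le1.87^n.
$$

For $n\ge100$, the dimension is therefore at most $(n/4)\,3.5^n<9\cdot4^{n-2}$. Some nonzero element of $\mathcal S$ makes every feature vanish. It is traceless, so its normalized positive and negative parts are the required states. ∎

*Proof of Proposition 3.* Each feature observable is traceless, has norm one, and is $2n$-Lipschitz in $U$. The group $\mathrm U(2^k)$ has an operator-norm net of precision $2^{-n}/(2n)$ and size $\exp(O(4^kn))$.

For a Haar-random unit vector $\psi$ and a traceless Hermitian contraction $H$, Lévy's lemma [15] gives

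$$
\Pr\big(|\langle\psi|H|\psi\rangle|>x\big)\le2\exp(-c\,2^nx^2),
$$

with $c>0$ absolute. Apply this to the first two columns of a Haar unitary, with $x$ a sufficiently large constant times $2^k\sqrt n\,2^{-n/2}$. A union bound over the net, the $m$ features and the two vectors proves the claim. ∎

## S5 Proofs of Theorem 4 and Corollary 4.1

*Proof of Theorem 4.* Insert (S2) and (S3) into $\operatorname{Tr}(H\Delta)$. By (S4), the term $t=m$ contributes at most $2^k\gamma$. Each of the fewer than $n\chi^2$ remaining terms has the form

$$
(I/2)^{\otimes(t-1)}\otimes(Q/\chi)\otimes F_{t,Q}.
$$

The part preceding $F_{t,Q}$ has trace norm one. Processing and discarding these qubits leaves a Hermitian operator of trace norm at most one on the register. Diagonalize this operator and the final observable. The contribution is then at most

$$
B\max_{y,z}\big|\operatorname{Tr}[F_{t,Q}\,EE^\dagger]\big|,\qquad E=\langle y|A_1\cdots A_\ell|z\rangle.
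$$

Here $y,z$ are unit vectors in $\mathbb C^B$, and $A_1,\dots,A_\ell$ are the adjoints of the last $\ell$ unitaries.

Introduce a counter by setting

$$
K=\sum_{s=1}^\ell|s-1\rangle\langle s|\otimes A_s
$$

on $\mathbb C^{\ell+1}\otimes\mathbb C^B\otimes\mathbb C^2$. This is a contraction, and $\mathcal A(K,|0\rangle\otimes\bar y,|\ell\rangle\otimes z)=E$. Its bond dimension is

$$
(\ell+1)B\le nB-2\le2^{k-2}-2,
$$

so it can be padded with zeros to the size used in Lemma S1.

Replacing $A_\ell$ by $A_\ell(I\otimes X)$ gives $\mathcal A=EX_\ell$. Conjugating all the original data gives $\mathcal A'=\overline E$. Thus $\mathcal AX_\ell\mathcal A'^T=EE^\dagger$, and Lemma S1 applies. Summing the contributions gives

$$
|\operatorname{Tr}(H\Delta)|\le\big(2^k+e^2\chi^3n^3B\big)\gamma\le8^kn^3B\,\gamma.\qquad∎
$$

*Proof of Corollary 4.1.* To measure a Pauli string with $B=2$, prepare the register in $|+\rangle$, apply its letters as controlled operations, and measure $X$.

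For matrix product states we use the construction of [4]. Let $\mathcal S_t$ be the sum of the supports of the two marginals on the first $t$ qubits. Then $\dim\mathcal S_t\le2b$ and $\mathcal S_t\subseteq\mathcal S_{t-1}\otimes\mathbb C^2$. The $t$-th unitary can therefore store $\mathcal S_t$ isometrically in a register of dimension $B=2b$, leaving the outgoing qubit in $|0\rangle$. Measuring the stored sign of $\Delta$ gives $\operatorname{Tr}(H\Delta)=\|\Delta\|_1$.

Both statements now follow from Theorem 4. ∎

## S6 Proof of Theorem 5

We use the matrix Khintchine inequality [11]. For Hermitian matrices $C_j$ and independent uniform signs $\epsilon_j$, it states that

$$
\mathbb E\operatorname{Tr}\Big(\sum_j\epsilon_jC_j\Big)^{2r}\le(2r-1)!!\,\operatorname{Tr}\Big(\sum_jC_j^2\Big)^r. \tag{S8}
$$

Let $G$ be a unitary on $\mathsf M\otimes(\mathbb C^2)^{\otimes L}$. For an $L$-qubit Pauli string $\mathbf P$, define

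$$
\mathcal T_{\mathbf P}(Y)=2^{-L}\operatorname{Tr}_{1,\dots,L}\big[(I\otimes\mathbf P)\,G^\dagger(Y\otimes I)G\big].
$$

We regard this as a map on Hermitian operators $Y$ on $\mathsf M$, with the Hilbert–Schmidt norm. It is a contraction, because it extracts one Pauli component of $G^\dagger(Y\otimes I)G$.

**Lemma S4.** *Suppose no product of between $1$ and $2r$ of the strings $\mathbf P_1,\dots,\mathbf P_N$, with distinct indices, is proportional to the identity. Then, for every $G$,*

$$
\sum_{j=1}^N\|\mathcal T_{\mathbf P_j}\|\le\chi^{1/r}\sqrt{8r\chi N}.
$$

*Proof.* Choose Hermitian $Y_j,Y_j'$ of Hilbert–Schmidt norm one such that $\operatorname{Tr}[Y_j'\,\mathcal T_{\mathbf P_j}(Y_j)]=\|\mathcal T_{\mathbf P_j}\|$. Define

$$
\omega=\frac12\Big(\frac1N\sum_jY_j^2+\frac I\chi\Big),\qquad\widetilde Y_j=\omega^{-1/2}Y_j\,\omega^{-1/2}.
$$

Then $\operatorname{Tr}\omega=1$, $\omega^{-1}\preceq2\chi I$ and $\sum_jY_j^2\preceq2N\omega$. Consequently,

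$$
\sum_j\widetilde Y_j^2\preceq4\chi N\,I.
$$

On the Hilbert space of $\chi\times\chi2^L$ matrices, define the self-adjoint maps

$$
C_j(g)=\widetilde Y_j\,g\,(Y_j'\otimes\mathbf P_j),\qquad S=\sum_jC_j.
$$

Since $(Y_j')^2\preceq I$, we have $\sum_jC_j^2\preceq4\chi N\,I$.

For $a\in\{0,1\}^L$, put $g_a=(\omega^{1/2}\otimes\langle a|)G$. These matrices are orthonormal, because $GG^\dagger=I$ and $\operatorname{Tr}\omega=1$. Direct substitution gives

$$
\sum_j\|\mathcal T_{\mathbf P_j}\|=2^{-L}\sum_a\langle g_a,Sg_a\rangle.
$$

Jensen's inequality and orthonormality now imply

$$
\Big(\sum_j\|\mathcal T_{\mathbf P_j}\|\Big)^{2r}\le2^{-L}\operatorname{Tr}S^{2r}.
$$

Each term $\operatorname{Tr}(C_{j_1}\cdots C_{j_{2r}})$ contains the trace of the corresponding product of Pauli strings as a factor. By hypothesis, it vanishes unless every index occurs an even number of times. Hence

$$
\operatorname{Tr}S^{2r}=\mathbb E\operatorname{Tr}\Big(\sum_j\epsilon_jC_j\Big)^{2r}.
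$$

The underlying space has dimension $\chi^22^L$. Thus (S8) bounds $2^{-L}\operatorname{Tr}S^{2r}$ by $\chi^2(2r)^r(4\chi N)^r$. Taking the $2r$-th root proves the lemma. ∎

*Proof of Theorem 5.* As in the proof of Theorem 2, only $o_{1,m}$ can distinguish $\rho_\pm$. Write

$$
P=P_0\otimes P_1\otimes\cdots\otimes P_m,
$$

where $P_0$ acts on $\mathsf M$ and the other factors act on single qubits. The letters $P_1,\dots,P_{m-1}$ are independent and uniform.

Put $r=\lceil\log n\rceil$, $L=r^2+r$ and $N=m-L$. For $1\le j\le N$, consider the overlapping blocks

$$
\mathbf P_j=P_j\otimes\cdots\otimes P_{j+L-1}.
$$

For a nonempty set $\mathcal J$ of indices, the product $\prod_{j\in\mathcal J}\mathbf P_j$ is uniform up to phase. Indeed, its letter at offset $s$ contains $P_{\max\mathcal J+s}$, which occurs at no earlier offset. The product is therefore proportional to the identity with probability $4^{-L}$.

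There are at most $N^{2r}$ nonempty sets of size at most $2r$. So the hypothesis of Lemma S4 holds with probability at least

$$
1-N^{2r}4^{-L}\ge1-n^{-2}.
$$

Fix such a string $P$. The rest of the argument holds for every circuit and read-out.

Let $T_{P_s}$ be the map $\mathcal T_{P_s}$ for one qubit, with $G=V$. Evolve the read-out backwards in the memory form (S1), and extract one Pauli component at each step. This gives

$$
o_{1,m}(\rho_+;U)-o_{1,m}(\rho_-;U)=\frac2\chi\operatorname{Tr}\big[P_0\,T_{P_1}\cdots T_{P_{m-1}}(Y)\big].
$$

Here $Y$ is the result of the first backward step, and $\|Y\|\le1$. Both $P_0$ and $Y$ have Hilbert–Schmidt norm at most $\sqrt\chi$. The feature difference therefore has modulus at most $2\theta$, where

$$
\theta=\|T_{P_1}\cdots T_{P_{m-1}}\|.
$$

Because the weights are shared,

$$
T_{P_j}\cdots T_{P_{j+L-1}}=\mathcal T_{\mathbf P_j}
$$

holds with the same unitary $G=V_L\cdots V_1$ for every $j$. Blocks whose indices lie in one residue class modulo $L$ are disjoint, and all the maps are contractions. Hence $\theta$ is at most the product of $\|\mathcal T_{\mathbf P_j}\|$ over any one class.

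Multiply these $L$ inequalities. The arithmetic–geometric mean inequality, Lemma S4 and $\chi^{1/r}\le2$ give

$$
\theta^L\le\prod_{j=1}^N\|\mathcal T_{\mathbf P_j}\|\le\Big(\frac{32r\chi}N\Big)^{N/2}.
$$

The assumption on $k$ gives $\chi\le n/(256\log n)$, while $N=(1-o(1))n$ and $r=(1+o(1))\log n$. For large $n$, the expression in parentheses is therefore at most $1/4$. It follows that

$$
2\theta\le2^{1-N/L}\le2^{-n/(2\log^2n)}.\qquad∎
$$
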